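# Adaptive Sampling for Minimax Fair Classification with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that controls data collection can direct its budget towards the groups on which its classifier performs worst. For $m$ groups, VC dimension $d$ and $n$ samples, the best known general bound on the excess worst-group risk is $\tilde O(\sqrt{(d+m)/n})$. Protected groups usually overlap, and we show that $m$ can then be replaced by the value $\kappa^*\le m$ of an optimal design problem. This value can stay bounded as $m$ grows. We give an optimistic sampling strategy with excess risk $\tilde O(\sqrt{(d+\kappa^*)/n}+m^{3/2}/n)$. It needs no knowledge of the sizes of the groups or their intersections, no lower bound on these sizes, and no assumption on the fair mixture. An algorithm-independent lower bound shows that the leading term is optimal, up to logarithms, for every family of groups and every distribution of the protected attributes.

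## 1 Introduction

Classifiers used in lending, hiring and medicine can be accurate on average and still serve some protected groups badly. Minimax fairness responds by asking for the smallest possible risk on the worst-off group. Shekhar, Fields, Ghavamzadeh and Javidi (2021) studied how to collect data for this objective. Their Theorem 1, specialized to a VC class, gives excess risk $O(mC\pi_{\min}^{-3/2}\sqrt{d/n})$ for sufficiently large $n$, under three structural assumptions. Here $C$ is a stability constant and $\pi_{\min}\le 1/m$ is the smallest weight of the fair mixture. Zhang et al. (2024) later obtained $\tilde O(\sqrt{(d+m)/n})$ for a randomized classifier without those assumptions.

The latter rate is optimal for disjoint groups. However, an applicant recruited as a woman also has an age and an ethnicity, and so carries information about many other groups. This leads to our question: *how does the best achievable excess risk depend on the way the groups overlap?*

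Using the overlap is not straightforward. The older applicants in a sample of women are a biased sample of older applicants. The weights that remove this bias depend on the relative sizes of the groups, which are unknown and may differ by arbitrarily large factors. Our strategy never estimates these sizes. It averages over the ways of matching the sampled individuals to the queries that could have produced them, and the sizes cancel.

Our *main contributions* are: **1)** We construct an optimistic strategy $\mathcal A_{\rm match}$ from two matching-based estimators (Section 3). **2)** We prove that its excess risk for a VC class is

$$
\tilde O\left(\min\left\{\sqrt{\frac{d+S}{n}}+\frac mn,\ \ \sqrt{\frac{d+\kappa^*}{n}}+\frac{m\sqrt S}{n}\right\}\right),\tag{1}
$$

where $\kappa^*\le S\le m$ are effective numbers of groups (Theorem 1). **3)** We prove that $\sqrt{(d+\kappa^*)/n}$ is necessary for every group structure, and that a term $m/n$ is unavoidable when the attribute distribution is unknown (Theorem 2).

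**Related Work.** Haghtalab, Jordan and Zhao (2022) determined the cost of adaptive sampling for finite classes. Zhang et al. (2024) and Peng (2024) treated VC classes. The closest work to ours is Zhang et al., from whom we take the idea of reusing training data by controlling the trajectory of exponential weights. Their concentration argument takes a union bound over all weight vectors, which already costs $m/\varepsilon^2$ samples at accuracy $\varepsilon$, so we need a different reuse scheme. For disjoint groups our rate agrees with theirs up to logarithms. Nguyen, Mehta and Guzmán (2024) reduce the dependence on $m$ by assuming gaps between group risks, which we do not assume. Multi-group learning (Tosh and Hsu, 2022) allows overlap, but it uses passive samples and its bounds deteriorate for rare groups.

The quantity $S$ appears in the bandit analysis of McMahan and Streeter (2009), and Eldowa et al. (2024) refined it using $\chi^2$-information. In those works the likelihood ratios are known. Sampling with unknown normalizing constants is the selection-bias model of Vardi (1985). Kleinberg et al. (2026) and Chierichetti et al. (2026) learn entire distributions from conditional samples, which is a different objective. Conditional uniformity over admissible matchings is classical in permutation tests (Diaconis, Graham and Holmes, 2001). Divergences between shuffled and i.i.d. samples were studied by Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). Our Lemma 1 is an elementary bound of that kind, and we do not claim its method as new.

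## 2 Problem Formulation

An individual is a triple $W=(A,X,Y)\sim P$. The protected attribute $A$ lies in a finite set $\mathsf A$, $X$ is the feature and $Y$ is the label. The groups are known sets $G_z\subseteq\mathsf A$, for $z\in\mathcal Z=\{1,\dots,m\}$ with $m\ge2$. Their masses $\gamma_z=P(A\in G_z)>0$ are unknown.

Write $P_z=P(\cdot\mid A\in G_z)$, and $P_w=\sum_z w_zP_z$ for $w$ in the simplex $\Delta_m$. We abbreviate $P_z(A=a)$ to $P_z(a)$, and write $u$ for the uniform vector in $\Delta_m$. Inequalities between vectors are coordinatewise.

Let $\mathcal F$ be a family of classifiers with loss $\ell(f,W)=\ell(f,X,Y)\in[0,1]$. Let $\bar{\mathcal F}$ consist of the finite mixtures of members of $\mathcal F$, viewed as randomized classifiers, and extend $\ell$ linearly. We assume the usual measurability conditions. Put

$$
L(z,f)=\mathbb E_{P_z}\ell(f,W),\qquad M^*=\inf_{f\in\bar{\mathcal F}}\max_z L(z,f).
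$$

**Problem 1.** The learner makes at most $n$ adaptive queries. Query $z$ returns an independent draw $W\sim P_z$. The learner then outputs a possibly randomized classifier $\hat f$, whose excess risk is

$$
\mathcal R_n=\max_zL(z,\hat f)-M^*.
$$

The sampling model of Shekhar et al. is the case $G_z=\{z\}$. Our benchmark $M^*$ is at most theirs. Beyond bounded losses, we need only a complexity bound.

**Assumption 1.** There is a function $e$, with $\sqrt N e(N)$ non-decreasing, such that for all $w$ and $N$,

$$
\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{j=1}^N\tau_j\ell(f,W_j)\le e(N).
$$

Here the $W_j\sim P_w$ are i.i.d. and the $\tau_j$ are independent uniform signs.

For the 0–1 loss and VC dimension $d$, one can take $e(N)=O(\sqrt{d/N})$.

### 2.1 Properties of the Fair Mixture and of the Groups

Shekhar et al. evaluate the population minimizer $f_{\pi_n}$ at the final sampling proportions $\pi_n$, where $f_\pi\in\arg\min_{f\in\mathcal F}\langle\pi,L(\cdot,f)\rangle$. We evaluate the learned classifier instead, for the following reason.

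**Proposition 1.** Suppose their Assumption 3 holds. That is, there are $C,\epsilon_0>0$ such that, for all $\pi>0$, $f\in\mathcal F$ and $0<\epsilon\le\epsilon_0$,

$$
\langle\pi,L(\cdot,f)-L(\cdot,f_\pi)\rangle\le\epsilon\ \Longrightarrow\ \max_z\pi_z|L(z,f)-L(z,f_\pi)|\le2C\epsilon .
$$

Then, for every $\pi>0$, the classifier $f_\pi$ minimizes all $m$ risks simultaneously.

Under that assumption, therefore, every positive $\pi_n$ has zero excess risk in their sense, and the strict monotonicity in their Assumption 1 cannot hold. We use none of their Assumptions 1–3.

We measure overlap by

$$
S=\sum_a\max_zP_z(a),\qquad \kappa^*=\min_{\xi\in\Delta_m}\max_z\sum_a\frac{P_z(a)^2}{P_\xi(a)},
$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The minimum is attained, by lower semicontinuity, at some design $\xi^*$. This design minimizes the worst second moment of the importance weights, as in G-optimal design. We also use

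$$
\kappa(w)=\sum_zw_z\sum_a\frac{P_z(a)^2}{P_w(a)},\qquad K(\xi)=\sup\{\kappa(w):w\in\Delta_m,\ w\ge\xi/3\},
$$

where terms with $w_z=0$ are omitted.

**Proposition 2.** We have $1\le\kappa^*\le S\le\min\{m,|\mathsf A|,1/\min_z\gamma_z\}$. Also $1\le K(\xi)\le S$ for all $\xi$, and $K(\xi)\le3\kappa^*/c$ whenever $\xi\ge c\,\xi^*$ with $c>0$.

Both propositions are proved in Appendix A.

### 2.2 Synthetic Models

**I. Disjoint groups.** Here $\kappa^*=S=m$.

**II. Age ranges.** Let the groups be all intervals in $\{1,\dots,k\}$. Then $m=k(k+1)/2$, while $S\le k$ for every population. By (1), accuracy $\varepsilon$ needs $\tilde O((d+k)/\varepsilon^2+k^2/\varepsilon)$ samples. The bound of Zhang et al. is $\tilde O((d+k^2)/\varepsilon^2)$.

**III. Intersections.** Let $A$ be uniform on $\{0,1\}^k$, and let the groups be all ways of fixing $r$ coordinates. Then $m=2^r\binom kr$ and $S=2^r$.

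**IV. A shared majority.** Let $G_z=\{0,z\}$ with $P_z(z)=k^{-1/2}$ for $1\le z\le k$, and let $G_{k+1}=\{1,\dots,k\}$. Then $S\ge\sqrt k$. Putting half of $\xi$ on the last group and spreading the rest evenly shows that $\kappa^*\le4$. The leading term of our bound is thus $\tilde O(\sqrt{d/n})$, however large $k$ is.

## 3 Optimistic Adaptive Sampling Strategy

Given $n$ and $\delta\in(0,1/2]$, set $\eta=1/4$ and

$$
h=\lceil\log_2n\rceil+1,\quad J=\lceil\log_2(2/\delta)\rceil,\quad \beta=\log\frac{2mhJ}{\delta},\quad n_0=\Big\lfloor\frac n{hJ}\Big\rfloor,\quad \lambda=\Big\lfloor\frac{n_0}{144h^2\beta}\Big\rfloor .
$$

Thus $\lambda$ equals $n$ up to logarithmic factors. The strategy uses two routines, and each call draws fresh samples.

***Training estimates.*** $\texttt{Train}(w,N)$ draws $Z_j\sim w$ and $W_j\sim P_{Z_j}$ for $j=1,\dots,N$. For $\mathbf z\in\mathcal Z^N$, let ${\rm per}(\mathbf z)$ count the permutations $\sigma$ with $A_j\in G_{z_{\sigma(j)}}$ for all $j$. Define

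$$
\Gamma(\mathbf z)=\frac{N!}{{\rm per}(\mathbf z)}\prod_jw_{z_j}\mathbf 1\{A_j\in G_{z_j}\},
$$

with $\Gamma(\mathbf z)=0$ if ${\rm per}(\mathbf z)=0$. Under the distribution proportional to $\Gamma$, let $\hat r_j\in\Delta_m$ be the conditional law of the $j$th coordinate given that the earlier coordinates are $Z_1,\dots,Z_{j-1}$. For each $z$ with $w_z>0$, the routine returns

$$
\hat L(z,f)=\min\Big\{1,\ \frac1{Nw_z}\sum_j\hat r_j(z)\,\ell(f,W_j)\Big\}.
$$

***Calculating UCB.*** $\texttt{Evaluate}(f,q,\xi,b)$ requires $b\ge b_0:=m$. It queries each $z$ exactly $\lceil b(q_z+\xi_z)\rceil$ times. Denote the queries by $z_j$ and the answers by $W_j$, and draw $c_j\sim{\rm Bernoulli}(\ell(f,W_j))$.

Let $\sigma$ be uniform among the permutations with $A_{\sigma(j)}\in G_{z_j}$ for all $j$. The routine returns $g_z=\mathbb E_\sigma c_{\sigma(j)}$, where $j$ is any index with $z_j=z$. From two independent calls $g,g'$ we form the optimistic estimate

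$$
U(z)=g_z+\eta(g_z-g_z')^2.\tag{2}
$$

***Phase 1 (design).*** Call $\texttt{Train}(u,n_0)$ and set

$$
\phi_w(r)=\frac{\sum_zw_zr(z)^2}{\sum_zw_zr(z)},\qquad\hat\kappa(w)=\frac m{n_0}\sum_j\phi_w(\hat r_j).
$$

Choose $\xi\in\Delta_m$ with $\xi\ge u/2$ to minimize $\max\{\hat\kappa(w):w\in\Delta_m,\ w\ge\xi/3\}$.

***Phase 2 (sampling).*** For each $T\in\{1,2,4,\dots\}$ with $T\le n_0/(12b_0)$, run Algorithm 1. Abandon a run if it is about to exceed $n_0$ queries.

> **Algorithm 1: one run with $T$ rounds.**
> Set $b=\lfloor n_0/(12T)\rfloor$, $q_0=0$, $q_1=u$ and $\hat\Phi_0=0$. For $t=1,\dots,T$:
>
> 1. Let $s=t-k(t)$, where $k(t)$ is the largest power of two dividing $t$. Put $\rho_t=\frac12\|q_t-q_s\|_1$.
> 2. If $\rho_t=0$, put $\hat\Phi_t=\hat\Phi_s$. Otherwise obtain $\hat L_t$ from $\texttt{Train}\big(\frac\xi2+\frac{|q_t-q_s|}{4\rho_t},\lceil\lambda\rho_t^2\rceil\big)$ and put
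> $$\hat\Phi_t(f)=\hat\Phi_s(f)+\sum_z\big(q_t(z)-q_s(z)\big)\exp\big(\eta\hat L_t(z,f)\big).$$
> 3. Choose $f_t\in\bar{\mathcal F}$ minimizing $\hat\Phi_t$ to within $1/n$.
> 4. Compute $U_t$ from two calls to $\texttt{Evaluate}(f_t,q_t,\xi,b)$.
> 5. Set $q_{t+1}(z)=q_t(z)\exp(\eta U_t(z))/Q_t$, where $Q_t$ normalizes.
>
> Return $\bar f=\frac1T\sum_tf_t$ and the certificate ${\rm UCB}=\frac1T\big(\max_z\sum_tU_t(z)+\beta/\eta\big)$.

***Phase 3 (selection).*** Carry out Phases 1 and 2 independently $J$ times. Output the classifier with the smallest certificate among the completed runs, or any classifier if no run completes.

Phase 2 has at most $h-1$ runs, so the strategy makes at most $Jhn_0\le n$ queries. It does not use $e$, $S$ or $\kappa^*$. Step 2 estimates only the *change* in the objective, along a binary tree as in Dwork et al. (2010). Steps 3 and 5 are a noisy version of the exponential method of multipliers (Tseng and Bertsekas, 1993).

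If the law of $A$ is known, we skip Phase 1 and take $\xi=\xi^*$ and $b_0=1$. In that case $\texttt{Evaluate}$ draws $b$ samples from $P_{\xi^*}$ and returns

$$
g_z=\max\Big\{-1,\ 1-\frac1b\sum_j\frac{P_z(A_j)}{P_{\xi^*}(A_j)}\big(1-\ell(f,W_j)\big)\Big\}.\tag{3}
$$

### 3.1 Theoretical Analysis

From here on, $C$ and $c$ denote positive universal constants.

**Upper Bound.** The following result is proved in Appendix B.

**Theorem 1.** Let Assumption 1 hold and let $\lambda\ge1$. With probability at least $1-\delta$, the strategy $\mathcal A_{\rm match}$ satisfies

$$
\mathcal R_n\le Ch\,e(\lambda)+Ch^{3/2}\min\left\{\sqrt{\frac S\lambda}+\frac m\lambda,\ \ \sqrt{\frac{\kappa^*}\lambda}+\frac{m\sqrt S}\lambda\right\}.
$$

If the law of $A$ is known, the minimum can be replaced by $\sqrt{\kappa^*/\lambda}$.

**Remark 1.** For VC classes, Theorem 1 gives (1). If $e(N)=O(N^{-\alpha})$ with $0<\alpha\le1/2$, the first term is $\tilde O(n^{-\alpha})$. The corresponding bound of Shekhar et al. carries the factor $m\pi_{\min}^{-1-\alpha}$. In our bound, the complexity of the classifiers and the complexity of the groups enter additively.

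**Lower Bound.** The next result applies to every learner, including those that output randomized classifiers outside $\bar{\mathcal F}$. It is proved in Appendix C.

**Theorem 2.** Let $\mathcal F$ be any binary class with VC dimension $d\ge2$, under the 0–1 loss.

**(a)** Fix any groups and any law of $A$, both known to the learner. If $n\ge\max\{d,m^2/\kappa^*\}$, some population with this law of $A$ has $\mathbb E\mathcal R_n\ge c\sqrt{(d+\kappa^*)/n}$.

**(b)** There is a family of $m$ groups such that, if $n\ge m$ and the law of $A$ is unknown, some population with $S\le2$ has $\mathbb E\mathcal R_n\ge m/(16n)$.

Taking $\delta=1/n$ in Theorem 1, we conclude that for every group structure the minimax rate is $\tilde\Theta(\sqrt{(d+\kappa^*)/n})$ once $n\ge\max\{d,m^2S/\kappa^*\}$. In this range, knowing the attribute distribution saves at most logarithmic factors.

## 4 Conclusion

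We determined how the leading term of the excess risk in minimax fair classification depends on the overlap between groups. One strategy attains this term for every population, without knowing any group size.

Two questions remain. First, the lower-order term accompanying $\kappa^*$ is $m\sqrt S/n$, whereas our lower bound is $m/n$. Second, our results are statistical. The routines involve permanents and a non-convex minimization, and we do not know whether a computationally efficient strategy attains the same rates.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $\pi>0$, take $\nu\ne\pi$ near $\pi$, and put $D=\|L(\cdot,f_\nu)-L(\cdot,f_\pi)\|_\infty$. Optimality of $f_\nu$ gives

$$
\langle\pi,L(\cdot,f_\nu)-L(\cdot,f_\pi)\rangle\le\langle\pi-\nu,L(\cdot,f_\nu)-L(\cdot,f_\pi)\rangle\le\|\pi-\nu\|_1D .
$$

For $\nu$ close to $\pi$ the right side is at most $\epsilon_0$. If $D>0$, the assumption then gives $D\min_z\pi_z\le2C\|\pi-\nu\|_1D$, which is false for $\nu$ close enough.

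The risk vector of $f_\pi$ is therefore locally constant, and so equals a single vector $L_0$ on the interior of $\Delta_m$. Letting $\pi$ tend to each vertex in $\langle\pi,L_0\rangle\le\langle\pi,L(\cdot,f)\rangle$ gives $L_0\le L(\cdot,f)$ for every $f$. ∎

*Proof of Proposition 2.* The lower bounds of $1$ follow from Cauchy–Schwarz. The bounds on $S$ follow by bounding $\max_zP_z(a)$ by $\sum_zP_z(a)$, by $1$, and by $P(a)/\min_z\gamma_z$.

Since $\sum_zw_zP_z(a)^2\le P_w(a)\max_zP_z(a)$, we have $\kappa(w)\le S$. If $w\ge c\xi^*/3$, then $P_w\ge cP_{\xi^*}/3$, and so $\kappa(w)\le3\kappa^*/c$.

Finally, Sion's minimax theorem gives

$$
\kappa^*\le\max_w\inf_{\xi>0}\sum_zw_z\sum_a\frac{P_z(a)^2}{P_\xi(a)}.
$$

The choice $\xi=(1-t)w+tu$ bounds the inner expression by $\kappa(w)/(1-t)\le S/(1-t)$. Let $t\to0$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The two estimators

Let $H_N=\sum_{r\le N}1/r$, so that $H_N\le h$ for $N\le n$.

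**Lemma 1.** Let $(B_j,O_j)$, $j\le N$, be independent pairs taking finitely many values. Let $\tilde O$ be a uniformly random reordering of $O_1,\dots,O_N$. Put $\mu_j={\rm Law}(O_j\mid B_j)$ and $\bar\mu=\frac1N\sum_j\mathbb E\mu_j$. Then

$$
I(B_1,\dots,B_N;\tilde O)\le\frac{H_N}N\sum_j\mathbb E\sum_o\frac{\mu_j(o)^2}{\bar\mu(o)} .
$$

*Proof.* The mutual information is at most $\mathbb E\,{\rm KL}({\rm Law}(\tilde O\mid B)\,\|\,\bar\mu^{\otimes N})$. Expand this by the chain rule. By convexity, each term can only increase if we also condition on the original indices of the preceding entries.

When $r$ indices remain, they form a uniform $r$-subset $R$ independent of $B$, and the next entry has law $\frac1r\sum_{j\in R}\mu_j$. Put $D_j=\mu_j-\bar\mu$ and use the inner product $\sum_ox(o)y(o)/\bar\mu(o)$. The $D_j$ are independent and $\sum_j\mathbb ED_j=0$, so

$$
\sum_{i\ne j}\mathbb E\langle D_i,D_j\rangle=-\sum_j\|\mathbb ED_j\|^2\le0.
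$$

Since ${\rm KL}\le\chi^2$, the term with $r$ remaining indices is at most

$$
\mathbb E\Big\|\frac1r\sum_{j\in R}D_j\Big\|^2\le\frac1{rN}\sum_j\mathbb E\|D_j\|^2 .
$$

Use $\|D_j\|^2=\|\mu_j\|^2-1$ and sum over $r$. ∎

**Lemma 2.** In $\texttt{Train}(w,N)$, let $r_j(z)=w_zP_z(A_j)/P_w(A_j)$. Then

$$
\sum_j\mathbb E\,{\rm KL}(r_j\|\hat r_j)\le\kappa(w)H_N,\tag{4}
$$

$$
\mathbb E\sup_{f\in\bar{\mathcal F}}\sum_zw_z|\hat L(z,f)-L(z,f)|\le4e(N)+6\sqrt{\kappa(w)H_N/N}.\tag{5}
$$

*Proof.* Permuting $\mathbf z$ changes neither ${\rm per}(\mathbf z)$ nor $\prod_jw_{z_j}$. Averaging over permutations therefore gives

$$
\sum_{\mathbf z}\Gamma(\mathbf z)=\sum_{\mathbf z:\,{\rm per}(\mathbf z)>0}\ \prod_jw_{z_j}\le1.
$$

Thus normalizing $\Gamma$ can only increase it. Given $\mathbf A=(A_1,\dots,A_N)$, the $Z_j$ are independent with laws $r_j$. By the chain rule, the left side of (4) is at most

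$$
\mathbb E\log\frac{\prod_jr_j(Z_j)}{\Gamma(\mathbf Z)}=\mathbb E\log\left[\frac{{\rm per}(\mathbf Z)}{N!}\prod_j\frac{P(A_j)}{\gamma_{Z_j}P_w(A_j)}\right].
$$

Let $\tilde A$ be a random reordering of $\mathbf A$. The bracket is $\Pr(\tilde A=\mathbf a\mid\mathbf Z)/\Pr(\tilde A=\mathbf a)$ evaluated at $\mathbf a=\mathbf A$, and this ratio is symmetric in $\mathbf a$. The expectation thus equals $I(\mathbf Z;\tilde A)$. Lemma 1 with $(B_j,O_j)=(Z_j,A_j)$ proves (4).

For (5), remove the truncation at $1$, which can only increase the error. By convexity it then suffices to take $f\in\mathcal F$. Replacing $\hat r_j$ by $r_j$ changes the supremum by at most $\frac1N\sum_j\|\hat r_j-r_j\|_1$. By (4) and the inequalities of Pinsker and Jensen, this has mean at most $\sqrt{2\kappa(w)H_N/N}$.

For $s\in\{\pm1\}^m$, put $\psi_s(a)=\sum_zs_zw_zP_z(a)/P_w(a)\in[-1,1]$. What remains to bound is

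$$
\mathbb E\sup_{s,f}\Big\{\frac1N\sum_j\psi_s(A_j)\ell(f,W_j)-\mathbb E_{P_w}[\psi_s(A)\ell(f,W)]\Big\}.
$$

The class $\{\psi_s\}$ has Rademacher complexity

$$
\sum_z\mathbb E\Big|\frac1N\sum_j\tau_jr_j(z)\Big|\le\sum_zw_z\sqrt{\frac1N\sum_a\frac{P_z(a)^2}{P_w(a)}}\le\sqrt{\frac{\kappa(w)}N}.
$$

Write $\psi\ell=\frac14(\psi+\ell)^2-\frac14(\psi-\ell)^2$, and note that $x^2/4$ is $1$-Lipschitz on $[-2,2]$. Symmetrization and contraction bound the remaining expectation by $4e(N)+4\sqrt{\kappa(w)/N}$. Adding the two bounds proves (5). ∎

From now on, $K$ is any number with $K\ge K(\xi)$. When the law of $A$ is known, we take $K=3\kappa^*$.

**Lemma 3.** Fix $f$, $q>0$ and $b_0\le b\le n/3$, and put $v=6Kh/b$. Each call to $\texttt{Evaluate}$ makes at most $3b$ queries. The estimate (2) satisfies $\mathbb EU(z)\ge L(z,f)$ and

$$
\mathbb E\exp\big(\eta(L(z,f)-U(z))\big)\le1,\tag{6}
$$

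$$
\mathbb E\sum_zq_z\exp(\eta U(z))\le\sum_zq_z\exp(\eta L(z,f))+v.\tag{7}
$$

*Proof.* Put $D_z=g_z-L(z,f)$. We first show that

$$
g_z\in[-1,1],\qquad\mathbb ED_z\ge0,\qquad\sum_zq_z\mathbb E(D_z+D_z^2)\le v.\tag{8}
$$

*Unknown law of $A$.* The number of queries is $N\le2b+m\le3b$, and their proportions $w$ satisfy $w\ge\xi/3$. Let $O_j=(A_j,c_j)$. Then

$$
\Pr(O_j=(a,y))=\frac{\mathbf 1\{a\in G_{z_j}\}}{\gamma_{z_j}}\,P(a)\,\theta(y\mid a)
$$

for a kernel $\theta$ that does not depend on $j$. Given the shuffled sequence $\tilde O$, all admissible assignments of its entries to the queries therefore have the same likelihood. Hence $g_{z_j}=\mathbb E[c_j\mid\tilde O]$. In particular, $g_z\in[0,1]$ and $\mathbb ED_z=0$.

Obtain $B_j$ from $c_j$ by an independent flip with probability $1/4$. Bayes' rule gives $\mu_j\le3\mathbb E\mu_j$, so $\mathbb E\mu_j(o)^2\le3(\mathbb E\mu_j(o))^2$. Lemma 1 now yields $I(B;\tilde O)\le3\kappa(w)H_N\le3Kh$.

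On the other hand, $\Pr(B_j=1\mid\tilde O)=\frac14+\frac12g_{z_j}$. Independence of the $B_j$ and Pinsker's inequality give

$$
I(B;\tilde O)\ge\sum_jI(B_j;\tilde O)\ge\frac12\sum_j{\rm Var}(g_{z_j})\ge\frac b2\sum_zq_z\mathbb ED_z^2.
$$

This proves (8).

*Known law of $A$.* Before truncation, the estimate in (3) is unbiased, is at most $1$, and has variance at most $\kappa^*/b$. Truncation raises its mean and does not increase its squared error. Since $(-1-x)_+\le(x-L)^2$ for $L\ge0$, the bias is at most $\kappa^*/b$. So (8) holds again.

*From (8) to the lemma.* The bound on $\mathbb EU(z)$ is immediate. Drop the index $z$ and put $y=\eta(g'-g)\in[-\frac12,\frac12]$, so that $-\eta U=-\eta g'+y-y^2$. Using $\exp(y-y^2)\le1+y$,

$$
\mathbb E[\exp(-\eta U)\mid g']\le\exp(-\eta g')\big(1+\eta(g'-\mathbb Eg)\big)\le\exp(-\eta\mathbb Eg)\le\exp(-\eta L).
$$

This is (6).

Next let $x=\eta(U-L)=D/4+y^2\in[-\frac12,\frac12]$. We have $\mathbb Ey^2\le\mathbb ED^2/8$ and $x^2\le D^2/8+y^2/2$. Hence

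$$
\mathbb E\exp(x)\le1+\mathbb E(x+x^2)\le1+\tfrac14\mathbb ED+\tfrac5{16}\mathbb ED^2.
$$

Multiply by $q_z\exp(\eta L(z,f))$ and sum over $z$. Since $\exp(\eta L)\le2$, (7) follows from (8). ∎

### B.2 Learning the design

**Lemma 4.** With probability at least $3/4$, Phase 1 returns $\xi$ with $K(\xi)\le C(\kappa^*+m^2Sh/n_0)$.

*Proof.* Only vectors $w\in\Delta_m$ with $w\ge u/6$ are involved. For $r,r'\in\Delta_m$, let $D_H^2(r,r')=\sum_z(\sqrt{r(z)}-\sqrt{r'(z)})^2$. We claim that

$$
\phi_w(r)\le80\,\phi_w(r')+28m\,D_H^2(r,r').\tag{9}
$$

Call $z$ good if $r'(z)/4\le r(z)\le4r'(z)$. The other coordinates have total mass at most $\zeta=4D_H^2(r,r')$ under each of $r$ and $r'$. They contribute at most $\zeta$ to $\phi_w(r)$. Let $x=\sum_{z\text{ good}}w_zr(z)$.

- If $x\ge\zeta$, then $\sum_zw_zr'(z)\le4x+\zeta\le5x$. Since $r(z)^2\le16r'(z)^2$ for good $z$, the good coordinates contribute at most $80\phi_w(r')$.
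- If $x<\zeta$, then every good $z$ has $r(z)\le x/w_z\le6m\zeta$. The good coordinates contribute at most $6m\zeta$.

This proves (9).

Put $\tilde\kappa(w)=\frac m{n_0}\sum_j\phi_w(r_j)$ and $\zeta_0=m^2Sh/n_0$. Call two functions of $w$ *comparable* if each is at most $C$ times the other plus $C\zeta_0$, simultaneously for all $w\ge u/6$. By (4), $D_H^2\le{\rm KL}$ and Markov's inequality, we have $\sum_jD_H^2(r_j,\hat r_j)\le8Sh$ with probability at least $7/8$. On this event, (9) applied in both directions shows that $\hat\kappa$ and $\tilde\kappa$ are comparable.

For fixed $w$, the quantity $\tilde\kappa(w)$ averages $n_0$ i.i.d. variables in $[0,m]$ with mean $\kappa(w)$. Round each $w_z$ up to a multiple of $1/(6m)$ and renormalize. This changes $\phi_w$ by a factor of at most $2$, and produces at most $\binom{8m}m\le2^{8m}$ vectors. By Bernstein's inequality and a union bound, with probability at least $7/8$ all these vectors satisfy

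$$
|\tilde\kappa-\kappa|\le\kappa/2+Cm^2/n_0.
$$

On this event $\tilde\kappa$ and $\kappa$ are comparable.

On both events, the choice of $\xi$ gives $K(\xi)\le CK(\frac{\xi^*+u}2)+C\zeta_0$. Proposition 2 gives $K(\frac{\xi^*+u}2)\le6\kappa^*$. ∎

### B.3 Analysis of one run

Fix $\xi$ and $T$. For the analysis, let the run continue even if it exceeds its budget. Define

$$
\Phi(q,f)=\sum_zq_z\exp(\eta L(z,f)),\qquad\Psi(q)=\inf_{f\in\bar{\mathcal F}}\log\Phi(q,f),\qquad V(\nu)=\inf_{f\in\bar{\mathcal F}}\langle\nu,L(\cdot,f)\rangle .
$$

The set of risk vectors is convex. The minimax theorem and the Gibbs variational formula therefore give, for positive $q\in\Delta_m$,

$$
M^*=\max_{\nu\in\Delta_m} V(\nu),\qquad0\le\Psi(q)=\max_{\nu\in\Delta_m}\{\eta V(\nu)-{\rm KL}(\nu\|q)\}\le\eta M^*.\tag{10}
$$

Put

$$
\bar e(N)=4e(N)+6\sqrt{Kh/N},\qquad\epsilon_1=\tfrac83h\,\bar e(\lambda)+\tfrac1n,\qquad\epsilon=\epsilon_1+v.
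$$

**Lemma 5.** For every $t$, we have $\mathbb E\log Q_t\le\mathbb E\Psi(q_t)+\epsilon$.

*Proof.* The mixture $w$ used in Step 2 satisfies $w\ge\xi/2$ and $|q_t-q_s|\le4\rho_tw$. The function $\exp(\eta x)$ is $\frac13$-Lipschitz on $[0,1]$. Let $N_t=\lceil\lambda\rho_t^2\rceil\le\lambda$.

Conditionally on the past, (5) bounds the expected error of the increment in Step 2, uniformly over $f$, by

$$
\tfrac43\rho_t\,\bar e(N_t)\le\tfrac43\sqrt{N_t/\lambda}\;\bar e(N_t)\le\tfrac43\bar e(\lambda).
$$

The function $\hat\Phi_t$ is a sum of at most $h$ increments, one for each binary digit $1$ of $t$. Since $\Phi$ is linear in $q$, the error ${\rm err}_t=\sup_f|\hat\Phi_t(f)-\Phi(q_t,f)|$ has mean at most $\frac43h\bar e(\lambda)$.

By Step 3 and (7), the conditional mean of $Q_t$ just before Step 4 is at most

$$
\exp(\Psi(q_t))+2\,{\rm err}_t+1/n+v.
$$

Apply Jensen's inequality and $\log(x+y)\le\log x+y$, which holds for $x\ge1$ and $y\ge0$. ∎

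The next lemma controls the number of training samples.

**Lemma 6.** We have $\sum_{t\le T}\mathbb E\rho_t^2\le h\big(\frac14+h\log m+(h+2)T\epsilon\big)$.

*Proof.* Put $\Delta_t=\eta M^*-\mathbb E\Psi(q_t)\ge0$. For every $\nu$, the update rule gives

$$
{\rm KL}(\nu\|q_{r+1})-{\rm KL}(\nu\|q_r)=\log Q_r-\eta\langle\nu,U_r\rangle.
$$

If $\nu$ is determined before round $r$, Lemmas 3 and 5 bound the mean of the right side by

$$
\eta M^*-\Delta_r+\epsilon-\eta\mathbb EV(\nu).\tag{11}
$$

First take $\nu$ to be a maximizer of $V$. Summing (11) gives

$$
\sum_{r\le t}\Delta_r\le\log m+t\epsilon.\tag{12}
$$

Next take $\nu=\nu_s$, the maximizer in (10) for $q=q_s$, and put $\alpha_s=\mathbb E\,{\rm KL}(\nu_s\|q_s)$. Then $\eta\mathbb EV(\nu_s)=\eta M^*-\Delta_s+\alpha_s$. Since $V\le M^*$, it follows that $\alpha_s\le\Delta_s$. For $s<t\le T+1$, summing (11) gives

$$
0\le\mathbb E\,{\rm KL}(\nu_s\|q_t)\le\alpha_s+\sum_{r=s}^{t-1}(\Delta_s-\Delta_r+\epsilon-\alpha_s)\le\sum_{r=s}^{t-1}(\Delta_s-\Delta_r+\epsilon).\tag{13}
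$$

We now use the suffix-averaging argument of Shamir and Zhang (2013). Fix $t\le T$, and let $a_i$ be the average of $\Delta_{t-i+1},\dots,\Delta_t$. Applied to the pair $(t-i,t+1)$, inequality (13) says that $a_{i+1}\le\Delta_{t-i}+\epsilon$. Hence

$$
ia_i=(i+1)a_{i+1}-\Delta_{t-i}\le ia_{i+1}+\epsilon.
$$

Dividing by $i$, summing over $i<t$ and using (12), we obtain

$$
\Delta_t=a_1\le a_t+h\epsilon\le\frac{\log m}t+(h+1)\epsilon.\tag{14}
$$

Consider a time $t$ with $k(t)=k$ and $s=t-k\ge1$. The triangle inequality and Pinsker's inequality give $\rho_t^2\le{\rm KL}(\nu_s\|q_s)+{\rm KL}(\nu_s\|q_t)$. By (13) and (14),

$$
\mathbb E\rho_t^2\le\Delta_s+k(\Delta_s+\epsilon)\le2k\Big(\frac{\log m}s+(h+2)\epsilon\Big).
$$

For fixed $k$, the values of $s$ have the form $2ki$ with $0\le i\le T/(2k)$. The value $s=0$ contributes $\frac14$. The others contribute at most $h\log m+(h+2)T\epsilon$ in total. There are at most $h$ values of $k$. ∎

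### B.4 Completing the proof

**All certificates are valid.** Applying (6) conditionally in each round gives, for every $z$,

$$
\mathbb E\exp\Big(\eta\sum_t\big(L(z,f_t)-U_t(z)\big)\Big)\le1.\tag{15}
$$

Apply Markov's inequality and a union bound over $m$ groups and at most $hJ$ runs. With probability at least $1-\delta/2$, every run satisfies $\max_zL(z,\bar f)\le{\rm UCB}$.

**Some certificate is small.** When the law of $A$ is unknown, take

$$
K=\min\{S,\ C(\kappa^*+m^2Sh/n_0)\}.
$$

By Proposition 2 and Lemma 4, each repetition has $K(\xi)\le K$ with probability at least $3/4$. Condition on such a design. When the law is known, $K(\xi^*)\le K=3\kappa^*$ always holds. Define

$$
T^*=\min\Big\{\frac\beta{\epsilon_1},\ \sqrt{\frac{\beta n_0}{144Kh}},\ \frac{n_0}{12b_0}\Big\}.
$$

We show that $\mathcal R_n\le328\beta/T^*$ with probability at least $1-\delta$. This is trivial if $T^*<1$. Otherwise consider the run with $T\in(T^*/2,T^*]$. It has $b\ge n_0/(24T)$, so $Tv\le\beta$ and $T\epsilon\le2\beta$.

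Lemma 6 gives $\sum_t\mathbb E\rho_t^2\le6h^2\beta$. By Markov's inequality, with probability at least $7/8$ the run uses at most

$$
6bT+T+48\lambda h^2\beta\le\frac{n_0}2+\frac{n_0}{12}+\frac{n_0}3<n_0
$$

queries, and so is not abandoned.

Let $\Xi=\eta(\max_z\sum_tU_t(z)-TM^*)$. The update rule gives $\eta\sum_tU_t(z)\le\log m+\sum_t\log Q_t$. Thus $\mathbb E\Xi\le\log m+T\epsilon\le3\beta$, by Lemma 5 and (10).

Since $TM^*\le\max_z\sum_tL(z,f_t)$, inequality (15) gives $\mathbb E\exp(-\Xi)\le m$. The negative part of $\Xi$ therefore has mean at most $\log(1+m)\le2\beta$, and its positive part has mean at most $5\beta$. With probability at least $7/8$ we have $\Xi\le40\beta$, and then

$$
{\rm UCB}-M^*=\frac{4(\Xi+\beta)}T\le\frac{328\beta}{T^*}.
$$

Each repetition thus produces a completed run with such a certificate with probability at least $\frac34\cdot\frac34>\frac12$. All $J$ repetitions fail with probability at most $\delta/2$. By the selection rule, with probability at least $1-\delta$,

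$$
\mathcal R_n\le C\Big(\epsilon_1+\sqrt{\frac{Kh\beta}{n_0}}+\frac{b_0\beta}{n_0}\Big)\le C\Big(h\,e(\lambda)+h^{3/2}\sqrt{\frac K\lambda}+\frac{b_0}\lambda\Big).
$$

Substituting the values of $K$ and $b_0$, and using $h/n_0\le1/\lambda$, proves both statements of Theorem 1. ∎

## Appendix C: Proof of Lower Bound

We may assume that the learner makes exactly $n$ queries. Let the labels be $\pm$, and let $\mathcal F$ shatter $\{x_0,x_1\}$. For $s\in\{+,-\}$, let $r_s$ be the probability that the output classifier predicts $-s$ at $x_1$. Then $r_++r_-=1$.

*Proof of Theorem 2(a).* Define a population $P^0$ in which $(X,Y)$ is independent of $A$ and takes the values $(x_0,+)$, $(x_1,+)$ and $(x_1,-)$ with probabilities $\frac12$, $\frac14$ and $\frac14$.

Let $\xi$ be the learner's expected query proportions under $P^0$, and put $w=(\xi+u)/2$. Choose $s$ with $\mathbb E^0r_s\ge\frac12$, and choose $z$ with

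$$
D:=\sum_a\frac{P_z(a)^2}{P_w(a)}\ge\kappa^*.
$$

Set

$$
\theta(a)=\frac{P_z(a)}{8P_w(a)\sqrt{nD}}\le\frac{2m}{8\sqrt{n\kappa^*}}\le\frac14 .
$$

Obtain $P^1$ from $P^0$ by moving mass $\theta(a)$ from $(x_0,+)$ to $(x_1,s)$, conditionally on $A=a$. This preserves the law of $A$.

Conditionally on $A=a$, the divergence ${\rm KL}(P^0\|P^1)$ is at most

$$
\frac{\theta(a)^2}{1/2-\theta(a)}+\frac{\theta(a)^2}{1/4+\theta(a)}\le8\theta(a)^2.
$$

By the chain rule, the divergence between the two transcripts is at most

$$
8n\sum_aP_\xi(a)\theta(a)^2\le16n\sum_aP_w(a)\theta(a)^2=\frac14.
$$

Pinsker's inequality gives $\mathbb E^1r_s\ge\frac12-\frac1{\sqrt8}>\frac17$.

Under $P^1$, a member of $\mathcal F$ that predicts $+$ at $x_0$ and $s$ at $x_1$ has risk $\frac14$ on every group, so $M^*\le\frac14$. The learner's risk on group $z$ is at least

$$
\frac14+r_s\sum_aP_z(a)\theta(a)=\frac14+\frac{r_s}8\sqrt{\frac Dn}.
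$$

Hence $\mathbb E^1\mathcal R_n\ge\frac1{56}\sqrt{\kappa^*/n}$.

For the dependence on $d$, take $(X,Y)$ independent of $A$. The problem is then agnostic learning from $n$ i.i.d. samples. For $n\ge d\ge2$, every rule has expected excess risk at least $c\sqrt{d/n}$ for some distribution on a shattered set (Devroye, Györfi and Lugosi, 1996, Chapter 14). This covers randomized classifiers, because drawing their predictions on that finite set preserves the expected risk. The larger of the two lower bounds proves (a). ∎

*Proof of Theorem 2(b).* Let $\mathsf A=\{0,\dots,m\}$ and $G_z=\{0,z\}$. Under $P^0$, let $W=(0,x_0,+)$ almost surely. Choose a group $z$ that is queried at most $n/m$ times in expectation under $P^0$, and choose $s$ with $\mathbb E^0r_s\ge\frac12$.

Obtain $P^1$ by moving mass $\theta=m/(4n)$ to $(z,x_1,s)$. Under $P^1$ we have $S=1+\theta\le2$ and $M^*=0$.

Couple the two experiments until the new point first appears. They differ with probability at most $\theta n/m=\frac14$, so $\mathbb E^1r_s\ge\frac14$. The risk on group $z$ is at least $\theta r_s$, which gives $\mathbb E^1\mathcal R_n\ge m/(16n)$. ∎
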